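# Limits of Convex Regularization in Sparse Signal Recovery with Bernoulli Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rish and Grabarnik proposed recovering a sparse signal from exponential-family observations by minimizing the $l_1$-norm under a Bregman-divergence constraint. We determine how much can be gained, for small Bernoulli noise, by tuning the constraint and replacing the $l_1$-norm with any other convex regularizer. Consider $S$-sparse signals in $\mathbb R^m$ and $n$ Gaussian measurements, where $k=S\log(em/S)$, $Ck\le n\le m$ and $S\ge C$. For every convex regularizer that is fixed in advance and minimized at the origin, there is a signal whose direction is recovered with error at least $c(k/n)^{2/3}$, simultaneously for all tolerances. No symmetry is assumed. For non-homogeneous regularizers, solutions of extremely large or small norm are excluded. The bound is attained up to a constant, whereas non-convex methods reach nearly $k/n$ as the noise vanishes. We also find the sharp exponent for losses with polynomial tails. In the noiseless limit, every exponent between $2/3$ and $1$ occurs for some exponential family.

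## I. Introduction

Under the restricted isometry property (RIP), $l_1$-minimization recovers a sparse signal from noisy linear measurements with essentially optimal error [3]. Rish and Grabarnik [9] carried this program over to exponential-family noise, replacing the squared residual by the Bregman divergence of the family. Their analysis concerns small noise, and binary measurements are one of their main examples. We ask whether the resulting method remains optimal and, if not, whether a better regularizer can repair it.

Nearly noiseless binary measurements determine only the direction of the signal. With Gaussian matrices, the best error in this direction is $k/n$ up to logarithmic factors, and iterative hard thresholding attains it [7]. As the tolerance tends to zero, the program of [9] becomes the maximum $l_1$-margin classifier. Following upper bounds in [5], Stojanovic, Donhauser and Yang [10] showed, for a range of dimensions, that this classifier has error $(\|u\|_1^2/n)^{1/3}$ up to logarithms on a sparse direction $u$. This is the closest lower bound we know, and it concerns one regularizer at one end of its path. Celentano and Montanari [4] proved lower bounds for permutation-invariant convex penalties in the linear model, with $n$ proportional to $m$.

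We prove a polynomial gap that holds for every convex regularizer along its entire path, subject to the restrictions in Theorem 3. For Bernoulli noise the best possible error is of order $(k/n)^{2/3}$, including the logarithm inside $k$. For losses whose derivative decays like $t^{-\nu}$, with $1<\nu<2$, it is of order $(k/n)^{\nu/(2\nu-1)}$.

Informally, a solution of norm $1/b$ uses only the $nb$ measurements closest to the decision boundary, and so has error $\sqrt{kb/n}$. To suppress their noise, a convex regularizer must pull the solution towards the origin with force $\sqrt{nbk}$. The logistic loss pushes back with force only $nb^2$. Hence $b\gtrsim(k/n)^{1/3}$.

The difficulty in making this rigorous is that a general regularizer may treat all signals differently. It may also admit dense perturbations that are tiny in norm but change every measurement. We handle both possibilities by comparing the Gaussian widths of its level sets near different signals.

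## II. Background

### A. Sparse signal recovery from binary observations

Throughout, $\|\cdot\|$ is the Euclidean norm and $A$ is an $n\times m$ matrix with independent $N(0,1)$ entries. For $n\ge Ck$, the matrix $A/\sqrt n$ satisfies the RIP assumption of [9] with high probability. Our lower bound therefore also limits every guarantee based on RIP alone.

The signal is $x^0=Bu$, where $u$ is an $S$-sparse unit vector. The observations $y_i\in\{0,1\}$ are independent Bernoulli variables with natural parameters $\theta_i=A_{i,:}x^0$. Small noise means large $B$. We allow $B=\infty$, in which case $y_i$ records the sign of $A_{i,:}u$.

The Bregman divergence of the Bernoulli family is $d(y,\mu(\theta))=\ell((2y-1)\theta)$, where $\ell(t)=\log(1+e^{-t})$. The program of [9] is the case $f=\|\cdot\|_1$ of

$$\min f(x)\quad\text{subject to}\quad L(x):=\sum_i\ell\big((2y_i-1)A_{i,:}x\big)\le\epsilon. \tag{1}$$

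No bound on $\|x^*-x^0\|$ in terms of $\epsilon$ alone can hold for a solution $x^*$. Indeed, if $y$ records the signs of $Au$, then $L(Bu)\le\epsilon$ for all large $B$, while $x^*$ does not depend on $B$. The Bernoulli case of Theorem 3 in [9] thus needs correction: the proof of Lemma 2.1 there combines an inequality valid for $y=0$ with one valid for $y=1$. We study instead

$$\operatorname{err}(x)=\big\|\,x/\|x\|-u\,\big\|.$$

**Definition 1** *A* **regularizer** *is a convex function $f:\mathbb R^m\to(-\infty,\infty]$ that is minimized at $0$ and does not depend on $(A,y)$. A point $x$ is* **efficient** *if no $x'$ satisfies both $f(x')\le f(x)$ and $L(x')<L(x)$.*

Minimizers of $L+\lambda f$, and of $L$ over a sublevel set of $f$, are efficient. So is any solution $x$ of (1) with $f(0)<f(x)<\infty$, since a competitor $x'$ could be shrunk slightly to decrease $f$.

### B. Losses and Gaussian comparison

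**Definition 2** *Let $\nu>1$, $\nu\ne2$. A convex $C^2$ loss $\ell$ has* **tail order** *$\nu$ if $\ell''$ is bounded, $q=-\ell'$ is positive with $q(+\infty)=0$, and*

$$\ell''(t')\le C\,q(t)\,t^\nu/(t')^{\nu+1}\qquad\text{for }t\ge1,\ t'\ge2t. \tag{2}$$

*It is* **regular** *if, in addition, $q$ is bounded, $\ell''>0$, and, when $\nu<2$, $q(t)\ge ct^{-\nu}$ for $t\ge1$.*

We use two classical results. The first is also the main tool of [10].

**Theorem 1** [6], [12] *Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^m$ and $\gamma\in\mathbb R^n$ be independent and standard Gaussian. For each index $i$, fix $p_i\in\mathbb R^n$ and a set $Y_i$ of pairs $(v,c)\in\mathbb R^m\times\mathbb R$ on which $v$ is bounded. Then*

$$\Pr\Big\{\exists i:\sup_{Y_i}[\langle p_i,Gv\rangle+c]<0\Big\}\le2\Pr\Big\{\exists i:\sup_{Y_i}\big[\|p_i\|\langle g,v\rangle+\|v\|\langle\gamma,p_i\rangle+c\big]\le0\Big\}.$$

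The finite case implies the statement for arbitrary index sets, with outer probability on the right. The event on the left is a union of open sets, hence of countably many of them. Each supremum can be taken over a countable set, and monotone limits complete the reduction.

Write $\mathsf w(H)=E\sup_{h\in H}\langle g,h\rangle$ for the Gaussian width.

**Theorem 2** [11, Section 2.4] *Let $t_1,\dots,t_N$ have pairwise distances at least $\rho$, and let $H_1,\dots,H_N$ be nonempty subsets of the ball of radius $\eta$ about $0$. Then, with absolute constants,*

$$\mathsf w\Big(\bigcup_l(t_l+H_l)\Big)\ge(c\rho-C\eta)\sqrt{\log N}+\min_l\mathsf w(H_l).$$

## III. Our Contribution

Constants $c,C$ may depend only on $\ell$ and $\nu$. Put

$$\bar\nu=\min(\nu,2),\qquad b_*=(k/n)^{1/(2\bar\nu-1)},\qquad \Delta=b_*^{\bar\nu}=\sqrt{kb_*/n}.$$

For the logistic loss, Lemma 4.1 gives $b_*=(k/n)^{1/3}$ and $\Delta=(k/n)^{2/3}$.

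**Theorem 3** *Let $\ell$ have tail order $\nu$, and let $C\le S\le m$ and $Ck\le n\le m$. For every regularizer $f$ there is an $S$-sparse unit vector $u$ with the following property. For each $B\in[C/b_*,\infty]$, with probability at least $1-C/k$, every efficient point $x$ with $\big|\log\|x\|\big|\le(m/S)^{1/7}$ obeys*

$$\operatorname{err}(x)\ge c\,\Delta .$$

*If $f$ is positively homogeneous, for example a norm, this holds for every efficient $x\ne0$.*

Since one event covers all these points, $\epsilon$ may be chosen with knowledge of both the data and the signal.

*Proof:* Let $\delta$ be a small constant, on which the constants $c,C$ inside the proofs do not depend. Set

$$r=(k/n)^{1/3},\qquad b_0=\delta b_*,\qquad\rho=\delta\Delta,\qquad\eta=\delta\rho,\qquad J=(m/S)^{1/7}.$$

Taking $S$ and $n/k$ large in terms of $\delta$, we may assume that $m/S$ is large and

$$\log m\le\delta k,\qquad b_*\le r\le\delta,\qquad 2/m\le\rho\le b_0/12,\qquad nb_0\ge k.$$

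We also assume $B\ge1/b_0$. The vector $u$ is chosen in Lemma 1. Let $\mathcal C$ consist of the points

$$x=R(u+h),\qquad h\perp u,\quad\|h\|\le\eta,\quad|\log R|\le J+1,$$

with all $R>0$ allowed when $f$ is homogeneous. Every point covered by the theorem with $\operatorname{err}(x)\le\eta/2$ lies in $\mathcal C$. It therefore suffices to show that no point of $\mathcal C$ is efficient.

Let $P=I-uu^T$ and $z_i=(2y_i-1)A_{i,:}u$. The matrix with rows $(2y_i-1)A_{i,:}$ has the form $zu^T+GP$, where $G$ is standard Gaussian and independent of $z$.

For $p\in q(\mathbb R)^n$ put $\Gamma(p)=\sum_i\inf_t[\ell(t)+p_it]$, so that $\sum_i\ell(t_i)=\max_p[\Gamma(p)-\langle p,t\rangle]$. For $\zeta\in\mathbb R^n$ and $w>0$ define

$$\Phi_R(\zeta,w)=\min_{\|e\|\le w}\sum_i\ell(R(\zeta_i+e_i))=\max_p\big[\Gamma(p)-R\langle p,\zeta\rangle-Rw\|p\|\big]. \tag{3}$$

Since $\ell$ is strictly decreasing, every minimizer has $\|e\|=w$. Thus the minimizer is unique and $\Phi_R$ is strictly decreasing in $w$. The Lagrange condition reads

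$$e=\kappa p,\qquad p_i=q(R(\zeta_i+e_i)),\qquad\kappa>0. \tag{4}$$

This *weight vector* $p$ attains the maximum in (3).

Lemma 1 assigns to each $x\in\mathcal C$ a deterministic number $W=W(x)>0$. Put $W_1=W+2\eta\sqrt k$ and $W_2=W+3\eta\sqrt k$. Lemma 3 shows that, with probability at least $1-C/k$ over $(z,g,\gamma)$, every $x=R(u+h)\in\mathcal C$ has two properties.

**(A)** The weight vector $p$ of $\Phi_R(z,W_1)$ satisfies $\|p\|\langle g,h\rangle-\|h\|\langle\gamma,p\rangle<W_1\|p\|$.

**(B)** There is $\tilde x$ with $\|\tilde x\|\le2$, $f(R\tilde x)\le f(x)$, $\langle g,P\tilde x\rangle>0$ and

$$\Phi_R\big(\langle u,\tilde x\rangle z+\|P\tilde x\|\gamma,\ \langle g,P\tilde x\rangle\big)<\Phi_R(z,W_2).$$

We apply Theorem 1 twice, conditionally on $z$. First take the index $x$, the vector $p$ from (A), and the single pair $(-h,W_1\|p\|)$. Outside an event of probability $C/k$, we get $\langle p,Gh\rangle\le W_1\|p\|$ for all $x\in\mathcal C$. Hence

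$$L(x)\ge\Gamma(p)-R\langle p,z+Gh\rangle\ge\Phi_R(z,W_1).$$

Next take the index $(x,p)$, with $p\in q(\mathbb R)^n$ arbitrary, and the pairs

$$\Big(P\tilde x,\ \langle u,\tilde x\rangle\langle p,z\rangle+\frac{\Phi_R(z,W_2)-\Gamma(p)}R\Big),\qquad \|\tilde x\|\le2,\quad f(R\tilde x)\le f(x).$$

By (B) and (3), outside an event of probability $C/k$, every $x\in\mathcal C$ satisfies

$$\sup_p\inf_{\tilde x}\big[\Gamma(p)-R\big\langle p,\langle u,\tilde x\rangle z+GP\tilde x\big\rangle\big]\le\Phi_R(z,W_2).$$

The minimax theorem, applied on the closure of the bounded convex set of these $\tilde x$, identifies the left side with $\inf_{\tilde x}L(R\tilde x)$. Since $\Phi_R(z,W_2)<\Phi_R(z,W_1)\le L(x)$, the point $x$ is not efficient. ∎

The lower bound is sharp, and the $l_1$-norm already attains it.

**Theorem 4** *Let $\ell$ be regular of tail order $\nu$, let $n\ge Ck$ and $B\in[1/b_*,\infty]$, and let $u$ be any $S$-sparse unit vector. Put $\lambda=C_0n\Delta/\sqrt S$ for a suitable constant $C_0$. With probability at least $1-C/k$, every minimizer $x^*$ of $L+\lambda\|\cdot\|_1$ obeys $\operatorname{err}(x^*)\le C\Delta$.*

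Such an $x^*$ solves (1) with $f=\|\cdot\|_1$ and $\epsilon=L(x^*)$. We prove Theorem 4 after the three lemmas needed for Theorem 3.

The first lemma finds a signal that the regularizer does not favor. Whenever a level set reaches this signal, it also reaches many others, both nearby and far away.

**Lemma 1** *There are an $S$-sparse unit vector $u$, numbers $W(x)>0$ and an absolute constant $c_1>0$ with the following property. With probability at least $1-e^{-ck}$ over $g$, every $x=R(u+h)\in\mathcal C$ satisfies $\langle g,h\rangle\le W(x)$, and there are $x',x''$ with $f(Rx'),f(Rx'')\le f(x)$ and*

$$|\langle u,x'\rangle-1|\le4\rho^2,\qquad\|Px'\|\le3\rho,\qquad\langle g,Px'\rangle\ge W(x)+c_1\rho\sqrt k, \tag{5}$$

$$\|x''\|\le r/4,\qquad\langle g,Px''\rangle\ge c_1\sqrt k. \tag{6}$$

*Proof:* For homogeneous $f$, the case $R=1$ implies all others. We may therefore assume $|\log R|\le J+1$.

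1) *Choice of the signal.* Let $s=\lfloor S/2\rfloor$ and take $2s$ disjoint blocks of $M=\lfloor m/(2s)\rfloor$ coordinates. Let $V$ consist of the vectors with one entry $\pm s^{-1/2}$ in each of the first $s$ blocks and zeros elsewhere, so that $\log|V|\le Ck$.

Among the analogous vectors on the last $s$ blocks, greedily choose a set $V'$ whose members differ pairwise in at least $s/2$ blocks. Their distances are at least $1$, and $|V'|\ge(M/2)^{s/2}\ge e^{ck}$. The candidate signals are

$$u(v,v')=\sqrt{1-\rho^2}\,v+\rho v',\qquad v\in V,\quad v'\in V'.$$

For $\tau\ge f(0)$, the set $K_\tau=\{f\le\tau\}$ is convex and contains $0$. Define

$$H(v,v',a,\tau)=\{h\perp u(v,v'):\ \|h\|\le\eta,\ a(u(v,v')+h)\in K_\tau\}.$$

A *coarse scale* is a number $a=e^i$, and a *fine scale* is a number $a=e^{i/m^2}$, where $i\in\mathbb Z$ and $|\log a|\le J+2$.

For a coarse scale $a$, let $Q(a,\tau)$ be the set of $v$ for which some $H(v,v',a,\tau)$ is nonempty. These sets increase with $\tau$. Hence the union of those with density less than $\pi_0=1/(8J)$ in $V$ itself has density less than $\pi_0$. There are at most $7J$ coarse scales, so we can fix $v_0$ such that every $Q(a,\tau)$ containing $v_0$ has density at least $\pi_0$.

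For a fine scale $a$ and an integer $0\le j\le\sqrt m$, let $Q'(a,j,\tau)$ be the set of $v'$ for which $H(v_0,v',a,\tau)$ is nonempty and has width at least $j\eta$. These sets also increase with $\tau$, and there are at most $m^4<|V'|^{1/2}$ pairs $(a,j)$. In the same way, we can fix $v_0'$ such that every $Q'(a,j,\tau)$ containing $v_0'$ has at least $|V'|^{1/2}$ elements. Set $u=u(v_0,v_0')$.

2) *Nearby signals.* Given $x\in\mathcal C$, let $\tau=f(x)$ and let $a$ be the largest fine scale not exceeding $R$. Then $h\in H:=H(v_0,v_0',a,\tau)$. Put

$$j=\lfloor\mathsf w(H)/\eta\rfloor,\qquad W(x)=(j+1+\sqrt k)\eta .$$

By Gaussian concentration, $\sup_H\langle g,\cdot\rangle\le W(x)$ except with probability $e^{-k/2}$.

Every set $u(v_0,v')+H(v_0,v',a,\tau)$ is contained in

$$X=\{x'\in K_\tau/a:\ |\langle u,x'\rangle-1|\le3\rho^2,\ \|Px'\|\le3\rho\}.$$

Theorem 2, applied to $v'\in Q'(a,j,\tau)$, gives $\mathsf w(X)\ge j\eta+c\rho\sqrt k$. Applying $P$ decreases the width by at most $3\rho^2$. The function $\sup_X\langle g,Px'\rangle$ is $3\rho$-Lipschitz in $g$, so it exceeds $j\eta+c'\rho\sqrt k$ except with probability $e^{-ck}$. Multiplying a suitable point of $X$ by $a/R\in[1-m^{-2},1]$ gives (5), since $\eta=\delta\rho$.

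For fixed $(a,j)$, each of the two events just used is monotone in $\tau$. Its probability bound therefore holds for all relevant $\tau$ at once. A union bound over $(a,j)$ covers all $x$.

3) *Distant signals.* Now let $a$ be the largest coarse scale not exceeding $R$. The set $Q=Q(a,\tau)$ contains $v_0$, so it has density at least $\pi_0$. For each $v\in Q$ fix $x_v\in K_\tau/a$ with $\|x_v-v\|\le3\rho$.

Given $g$, draw $v\in V$ as follows. In each block, choose uniformly one of the $M_0=\lceil M^{5/6}\rceil$ coordinates with largest $|g_l|$, and give it the sign of $g_l$. Unconditionally, $v$ is uniform on $V$. Hence $\Pr(v\in Q\mid g)\ge\pi_0/2$ with probability at least $\pi_0/2$. On that event define

$$\bar x=E[x_v\mid g,\ v\in Q]\in K_\tau/a.$$

For any unit vector $t$, Cauchy–Schwarz over the blocks gives $E[\langle v,t\rangle^2\mid g]\le1/M_0$. Using $\rho\le r^2$ and $S/m\le r^3$, we obtain

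$$\|\bar x\|\le3\rho+\sqrt{2/(\pi_0M_0)}\le3r^2+C(S/m)^{29/84}\le r/4 .$$

Moreover, $\langle g,v\rangle$ is at least $s^{-1/2}$ times the sum over blocks of the $M_0$-th largest $|g_l|$. This is a $1$-Lipschitz function of $g$ with mean at least $c\sqrt{s\log M}$. Also $\max_{v\in Q}|\langle g,x_v-v\rangle|\le C\rho\sqrt k$ except with probability $e^{-k}$. It follows that

$$Z=\sup\{\langle g,t\rangle:\ t\in K_\tau/a,\ \|t\|\le r/4\}$$

exceeds $c\sqrt k$ with probability at least $\pi_0/4$. By concentration,

$$EZ\ge c\sqrt k-r\sqrt{2\log(4/\pi_0)}\ge c'\sqrt k.$$

Applying $P$ costs at most $r$ in width. A second use of concentration, followed by multiplication by $a/R\ge1/e$, gives (6) except with probability $e^{-ck}$. Monotonicity in $\tau$ and a union bound over coarse scales again cover all $x$. ∎

We next describe the weight vectors. Given $R$ and $\kappa$ as in (4), let $e(t)$ be the unique solution of $e=\kappa q(R(t+e))$, so that $e_i=e(\zeta_i)$. We call

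$$b=\max\{e(0),\,1/R\}$$

the *bandwidth* of $\Phi_R(\zeta,w)$. It is continuous in $(R,\zeta,w)$, because the minimizer in (3) is unique.

**Lemma 2** *With probability at least $1-C/k$, we have $\|z\|\le2\sqrt n$, and for all $R,w>0$ and $\beta\in[0,b_0]$ the weight vector $p$ and bandwidth $b$ of $\Phi_R(z+\beta\gamma,w)$ satisfy:*

1) *if $\beta=0$, then $|\langle\gamma,p\rangle|\le3\sqrt{\log m}\,\|p\|$;*
2) *if $b\ge b_0$, then $|\langle\gamma,p\rangle|\le C\big(\sqrt{\log m}+\beta\sqrt{n/b_0}\big)\|p\|$;*
3) *if $b\le b_0$, then $w\le C\sqrt{nb_0^3}$;*
4) *if $b=b_0$, then $|\langle z,p\rangle|\le C\sqrt{\delta k}\,\|p\|$.*

*Proof:* Put $\zeta=z+\beta\gamma$ and $F(t)=e(t)/e(0)$, so that $p$ is proportional to the vector $F(\zeta)$. Implicit differentiation gives $e'=-\omega/(1+\omega)$, where $\omega=\kappa R\,\ell''(R(t+e))$. Since $\kappa\le e(0)/q(Rb)$,

$$0\le-F'(t)\le\min\Big\{\frac1{e(0)},\ \frac{R\,\ell''(R(t+e(t)))}{q(Rb)}\Big\}.$$

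This is at most $C/b$, whether $b=e(0)$ or $b=1/R$. For $t\ge2b$, condition (2) bounds it by $Cb^\nu/t^{\nu+1}$.

Let $U_b(t)=(1+t/b)^{-\nu}$ for $t\ge0$, and $U_b(t)=1+|t|/b$ for $t<0$. As $F(0)=1$ and $F(\infty)=0$, there is a constant $c_0>0$ such that

$$F\le CU_b,\qquad|F'|\le CU_b/b,\qquad F(t)\ge1/2\ \text{ for }t\le c_0b. \tag{7}$$

The density of $z_i$ is $2\varphi(t)/(1+e^{-Bt})$, where $\varphi$ is the standard normal density. For $1/B\le b\le1$, integration gives

$$EU_b(z_i)^j\le Cb\ \ (1\le j\le4),\qquad E|z_i|U_b(z_i)\le Cb^{\bar\nu},\qquad Ez_i^2U_b(z_i)^2\le Cb^{1+\bar\nu}. \tag{8}$$

Let $Y_i(b)=(1+|\gamma_i|)^{\nu+3}U_b(z_i)$ and $\bar b=\min(b,1)$. We claim that, with the required probability, $\|z\|\le2\sqrt n$ and, for all $b\ge b_0$,

$$\sum_i\big(Y_i(b)+Y_i(b)^2\big)\le Cn\bar b,\qquad\sum_i|z_i|Y_i(b_0)\le Cnb_0^{\bar\nu},$$

$$\#\{i:\ 0\le z_i\le c_0b,\ \gamma_i\le0\}\ge cn\bar b .$$

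For $b=2^jb_0\le1$, Chebyshev's inequality and (8) give failure probability $C/(nb)$, and these probabilities sum to at most $C/k$. Intermediate values of $b$ change only the constants. For $b\ge1$, use $U_b(t)\le1+|t|$.

The projection of $\gamma$ onto the cone of vectors that are nonincreasing in $z$ has expected squared norm $\sum_{i\le n}1/i$ [1]. By concentration, $|\langle\gamma,t\rangle|\le3\sqrt{\log m}\,\|t\|$ throughout this cone, except with probability $2/m$. This proves part 1.

If $|t-z_i|\le b|\gamma_i|$, then $U_b(t)\le(1+|\gamma_i|)^{\nu+1}U_b(z_i)$. For $b\ge b_0$, the bounds (7) therefore give

$$\|F(\zeta)\|\ge c\sqrt{n\bar b},\qquad\|F(z)\|\le C\sqrt{n\bar b},\qquad|\langle\gamma,F(\zeta)-F(z)\rangle|\le C\beta n\bar b/b .$$

Since $F(z)$ lies in the monotone cone, part 2 follows.

For $b=b_0$ we also have $|\langle z,F(\zeta)\rangle|\le Cnb_0^{\bar\nu}$. Together with $nb_0^{2\bar\nu-1}\le\delta k$, this gives part 4.

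Finally, $bU_b(t)$ increases with $b$. So $b\le b_0$ implies $e_i\le Cb_0U_{b_0}(\zeta_i)\le Cb_0Y_i(b_0)$, and part 3 follows from $w=\|e\|$. ∎

**Lemma 3** *On the events of Lemmas 1 and 2, properties (A) and (B) hold for every $x\in\mathcal C$.*

*Proof:* Property (A) follows from $\langle g,h\rangle\le W$ and part 1 of Lemma 2.

For (B), consider $\tilde x=(1-\xi)x'+\xi x''$ with $0\le\xi\le\xi_0:=b_0/r\le\delta$. Then $\|\tilde x\|\le2$, and $f(R\tilde x)\le f(x)$ by convexity. The quantities $a=\langle u,\tilde x\rangle$, $\beta=\|P\tilde x\|$ and $w=\langle g,P\tilde x\rangle$ satisfy

$$|1-a|\le4\rho^2+2\xi,\qquad\beta\le3\rho+\xi r/4,\qquad w\ge(1-\xi)(W+c_1\rho\sqrt k)+c_1\xi\sqrt k .$$

In particular, $a\in[1/2,2]$ and $\beta/a\le b_0$. Lemma 2 therefore applies to

$$\Phi_R(az+\beta\gamma,\,w)=\Phi_{Ra}\big(z+(\beta/a)\gamma,\ w/a\big).$$

Let $b(\xi)$ be the bandwidth of the right side. At $\xi=\xi_0$ we have

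$$w\ge c_1b_0\sqrt{nr}\ge c_1\delta^{-1/2}\sqrt{nb_0^3},$$

so part 3 forces $b(\xi_0)>b_0$. Fix the least $\xi$ with $b(\xi)\ge b_0$, and let $p$ be the corresponding weight vector.

Either $\xi=0$ or, by continuity, $b(\xi)=b_0$. In the latter case, parts 3 and 4 give $W\le2w\le C\sqrt{\delta k}$ and $|\langle z,p\rangle|\le C\sqrt{\delta k}\|p\|$. In both cases, for small $\delta$,

$$w-W_2\ge\tfrac{c_1}3(\rho+\xi)\sqrt k,$$

$$|1-a|\frac{|\langle z,p\rangle|}{\|p\|}\le8\rho^2\sqrt n+C\xi\sqrt{\delta k}\le C(\rho+\xi)\sqrt{\delta k}.$$

Note that $\rho\sqrt{n/b_0}=\sqrt{\delta k}$ and $\xi_0r^2\sqrt{n/b_0}=r\sqrt{nb_0}\le\sqrt{\delta k}$. Part 2 thus gives

$$\beta\frac{|\langle\gamma,p\rangle|}{\|p\|}\le C\beta\sqrt{\log m}+C\beta^2\sqrt{n/b_0}\le C(\rho+\xi)\sqrt{\delta k}.$$

Using $p$ as a test vector in (3) for $\Phi_R(z,W_2)$, we conclude that

$$\begin{aligned}\Phi_R(az+\beta\gamma,w)-\Phi_R(z,W_2)&\le R\big[(1-a)\langle z,p\rangle-\beta\langle\gamma,p\rangle-(w-W_2)\|p\|\big]\\&\le R\|p\|(\rho+\xi)\sqrt k\,\big(C\sqrt\delta-c_1/3\big)<0 .\qquad∎\end{aligned}$$

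The upper bound combines the cone argument of [2] with the small-ball method of [8].

*Proof of Theorem 4:* We keep $z$ and $G$, but choose $\delta$ and $\eta$ afresh. Let $T$ be the support of $u$ and $\Lambda=\log(em/S)$.

1) *The best point on the true ray.* Put $R_0=\delta/b_*\ge2$, with $\delta$ a small constant. Regularity gives $q(t)\le C(1+t_+)^{-\nu}$ and

$$Ez_iq(R_0z_i)\ge cR_0^{-\bar\nu}-C/B^2\ge c'R_0^{-\bar\nu}.$$

By (8) with $b=1/R_0$ and Chebyshev's inequality, with probability at least $1-C/k$,

$$\sum_iz_iq(R_0z_i)>c_2n\Delta/\delta,\qquad\sup_{R\ge R_0}\sum_iq(Rz_i)^2\le Cnb_*/\delta .$$

Take $C_0=c_2/\delta$. Let $R\ge0$ minimize $L(Ru)+\lambda R\|u\|_1$, and put $p_i=q(Rz_i)$. Then $R>R_0$ and $\langle p,z\rangle=\lambda\|u\|_1$. Since $\lambda^2=C_0^2nb_*\Lambda$, we also have $\sqrt{2\Lambda}\|p\|\le\lambda/2$ for small $\delta$.

2) *The cone constraint.* The vector $g=G^Tp/\|p\|$ is standard Gaussian, and $E\sum_l(|g_l|-\sqrt{2\Lambda})_+^2\le S$. Hence, except with probability $e^{-k}$,

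$$\langle g,d\rangle\le\sqrt{2\Lambda}\|d\|_1+C\sqrt k\|d\|\quad\text{for all }d.$$

Suppose $x=au+d$, with $d\perp u$, has objective value at most that of $Ru$. Put $t_i=az_i+(Gd)_i$. The first-order Taylor remainder of $L$ at $Ru$ is $D=\sum_iD_i$, where $D_i$ is the integral of $|t_i-t|\ell''(t)$ over the interval between $Rz_i$ and $t_i$. We have

$$\|x\|_1\ge a\|u\|_1-\sqrt S\|d\|+\|d_{T^c}\|_1.$$

When the two objective values are compared, the terms in $a-R$ cancel, leaving

$$D+\tfrac\lambda2\|d_{T^c}\|_1\le C\lambda\sqrt S\,\|d\|. \tag{9}$$

In particular, $\|d\|_1\le C\sqrt S\|d\|$.

3) *Counting informative rows.* Let $\eta=C_1\Delta\le1$, with $C_1$ large. Except with probability $Ce^{-ck}$, the following holds for every dyadic $b\in[\eta/8,1]$ and every $d$ with $\|d\|_1\le C\sqrt S\|d\|$: at least $cnb$ rows satisfy

$$z_i\in[b/2,b],\qquad(Gd)_i\ge\|d\|/2 .$$

Indeed, $N\ge cnb$ rows satisfy the first condition. Let $\chi(t)=\min\{1,(2t-1)_+\}$. For unit $d$, the sum of $\chi((Gd)_i)$ over these rows has mean at least $0.15N$. The unit vectors of the cone have width at most $C\sqrt k$. Symmetrization and contraction therefore bound the expected uniform deviation of this sum by $C\sqrt{Nk}\le N/20$. The bounded-differences inequality and a union bound over $b$ prove the claim, which also applies to $-d$.

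4) *Conclusion.* The point $Ru$ lies in the open set $\{a>1/4,\ \|d\|<\eta a\}$. If $x^*$ does not, then by convexity some boundary point of this set satisfies (9). There are three cases.

- If $a=1/4$, take rows with $z_i\in[1/2,1]$ and $(Gd)_i\le0$. Here $t_i\le1/4$ and $Rz_i\ge1$, so $D\ge cn$.
- If $1/4<a<1/\eta$, then $\|d\|=\eta a$. Take $b\in(1/(8a),1/(4a)]$ and rows where $(Gd)_i$ has the sign of $a-R$ (either sign if $a=R$). The interval defining $D_i$ contains an interval of length $a\eta/2$ with endpoint $az_i$, lying inside $[-1,1]$. So $D\ge c(n/a)(a\eta)^2$.
- If $a\ge1/\eta$, take $b\in(\eta/8,\eta/4]$ and rows with $(Gd)_i\le-a\eta/2$. Then $t_i\le-a\eta/4$ and $Rz_i\ge0$. Integrating over $[-1/8,0]$ gives $D\ge cn\eta\cdot a\eta$.

In every case $D\ge cna\eta^2$, whereas (9) gives $D\le CC_0n\Delta\,a\eta$. For large $C_1$ this is a contradiction. Hence $\operatorname{err}(x^*)\le\eta$. ∎

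It remains to check the assumptions for particular exponential families.

**Lemma 4.1 (Bernoulli noise / Logistic loss)** *The loss $\ell(t)=\log(1+e^{-t})$ is regular of tail order $3$. Thus $\Delta=(k/n)^{2/3}$.*

*Proof:* Here $q(t)=1/(1+e^t)$ and $\ell''=q(1-q)$. For $t'\ge2t\ge2$ we have $\ell''(t')\le e^{-t'}\le2q(t)e^{-t'/2}$, which implies (2). ∎

**Lemma 4.2 (Zero-one-inflated beta noise / Polynomial tails)** *Let $0<\alpha<1$. Consider the exponential family on $[0,1]$ whose base measure has unit atoms at $0$ and $1$ and density $(y(1-y))^{\alpha-1}$ between them. In the limit $B=\infty$, its observations are the signs of $Au$, and its Bregman divergence gives a regular loss of tail order $1+\alpha$. Thus*

$$\Delta=(k/n)^{(1+\alpha)/(1+2\alpha)}.$$

*Proof:* As $\theta\to\pm\infty$, the corresponding atom has probability tending to one. Let $\psi$ be the log-partition function. Its conjugate vanishes at $0$ and $1$, and $\psi(\theta)-\theta=\psi(-\theta)$. So for $y\in\{0,1\}$ the divergence is $\ell((2y-1)\theta)$, with $\ell(t)=\psi(-t)$.

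The functions $q(t)$ and $\ell''(t)$ are the mean and variance at $\theta=-t$, so both are positive and bounded. For $t\ge1$ and $j=1,2$, the $j$-th moment is of order $\int_0^{1/2}y^{j+\alpha-1}e^{-ty}dy\asymp t^{-j-\alpha}$. Hence $q(t)\asymp t^{-1-\alpha}$ and $\ell''(t)\le Ct^{-2-\alpha}$, which gives (2). ∎

## IV. Summary

For Gaussian matrices and small Bernoulli noise, under the assumptions of Theorem 3, the program of [9] can be tuned to recover a sparse direction with error of order $(S\log(em/S)/n)^{2/3}$. No other convex regularizer improves this worst-case rate by more than a constant factor. The exponent is determined by the tail of the divergence, and heavier tails give every exponent between $2/3$ and $1$.

The lower bound does not cover regularizers built from the data, such as iteratively reweighted norms. For non-homogeneous regularizers it applies only within the stated range of norms. We have also left open the boundary order $\nu=2$ and the sharp rates for non-Gaussian matrices.
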